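# Exact Policy Depth for Single-Target Structural Controllability in Causal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who steers a causal system must decide what to look at before acting. Nobandegani and Psaromiligkos identified a minimal set of driver variables for a Causal Bayesian Network (CBN), assuming that each driver may read all of its ancestors. We determine exactly how far this assumption can be weakened, for fully observed CBNs with one non-intervenable target and arbitrary finite cardinalities. (i) Smaller sets of ancestors preserve the optimum in every parametrization if and only if they are vertex separators in an auxiliary graph, computable in cubic time. (ii) If one driver's set fails this test, then for every $\varepsilon>0$ there is a parametrization in which the best success probability falls from $1$ to at most $\varepsilon$, even if all other intervenable variables are controlled and read all of their ancestors. This gives a formula for the level at which the hierarchy of intervention policies collapses. No lower level guarantees any positive fraction of the optimum.

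## Introduction

Controlling a causal system requires both acting on variables and measuring them. Nobandegani and Psaromiligkos (2015) asked which variables to act on, and how, when only the graph of a CBN is known. Their algorithm $\mathcal C^*$ returns a set $\mathcal X^*$ of drivers that suffices in every parametrization and cannot be shrunk. They also arranged Intervention Policies (IPs) in a hierarchy, in which a *class-$j$* policy reads the ancestors at most $j$ edges away. Their sufficiency result uses the top level, *class-$\infty$*.

We study what can be saved on the measurement side: *Given only the graph, which sets of ancestors may the drivers read without losing the class-$\infty$ optimum, and how much can be lost otherwise?*

The difficulty is that drivers interact. One driver may need a remote variable only to predict another. It may avoid that need by watching the other driver, or by recomputing its action. Actions can also serve as messages. In the language of influence diagrams, the problem is in general *insoluble* and has links between decisions. The known complete criterion for dispensable observations excludes both features (van Merwijk, Carey, and Everitt 2022; Carey, Lee, and Evans 2024).

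We answer the question for every fully observed CBN with one non-intervenable target, when parametrizations may use any finite cardinalities. Theorem 1 gives a separation criterion and a zero–one law: a choice of observations is either always optimal or, in some parametrization, almost worthless. Corollary 1 gives the exact policy depth required. We also show that the assumption on cardinalities matters. If all variables are binary and extra interventions are allowed, deciding whether class-$1$ suffices is NP-hard.

## Notation and Terminology

Let $G=(V,E)$ be a directed acyclic graph with $n$ nodes. Let $V_i\subseteq V$ be the intervenable variables and $o\notin V_i$ the target. We write $par(v)$ for the parents of $v$ and $an(v)$ for its proper ancestors. The length of a shortest directed path from $v$ to $x$ is $\mathrm{dist}(v,x)$, which is $\infty$ if there is none.

A *parametrization* $M$ gives each variable a finite set $Val(v)$ of at least two values and a Conditional Probability Distribution (CPD) given its parents. The desired event is $o=1$. We often realize CPDs as deterministic functions of their arguments and of mutually independent noises, one per node.

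**Def. (Design):** A design $(X,S)$ consists of a set $X\subseteq V_i$ and a *scope* $S_x\subseteq an(x)$ for each $x\in X$. A policy of the design replaces the CPD of each $x\in X$ by an arbitrary $\mathbb P(x\mid S_x)$. The class-$j$ design on $X$ has $S_x=\{v\in an(x):\mathrm{dist}(v,x)\le j\}$.

**Def. (Losslessness):** Let $\mathrm{val}_M(X,S)$ be the maximum of $\mathbb P(o=1)$ over the policies of the design, and let $\mathrm{opt}_M$ be its maximum over designs. A design is *lossless* if $\mathrm{val}_M(X,S)=\mathrm{opt}_M$ for every $M$.

Thus $\mathrm{opt}_M$ is the maximax objective of Nobandegani and Psaromiligkos. The design is chosen from the graph alone, while the policy may depend on $M$.

**Def. (Core and Drivers):** The *core* $C$ consists of the nodes with a directed path to $o$ that contains no intervenable node. In particular, $o\in C$. The *drivers* $\mathcal X^*$ are the intervenable nodes with a child in $C$.

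This is the set returned by $\mathcal C^*$. Put $W=C\cup\mathcal X^*$. Every parent of a core node lies in $W$.

## Motivating Example

Consider the graph with edges $u\to c\to x$ and $u\to y$, and with $par(o)=\{c,x,y\}$. Only $x$ and $y$ are intervenable. When both are held fixed, $c$ screens $u$ off from $o$, so it may seem that $x$ needs only $c$.

Let $u$ be a fair bit. Let $c$ equal $u$ with probability $1/2$ and be an erasure symbol otherwise. Let $o=1$ iff $x=y$ and $c$ is either erased or equal to $y$. The class-$2$ policy $x=y=u$ always succeeds. No class-$1$ policy does: $y$ must output $u$, and after an erasure $x$ cannot match it. If we add the edge $y\to x$, then Theorem 1 shows that class-$1$ becomes lossless.

Watching a driver is not always enough. Take intervenable variables $x,y,y'$, a root $u$, and

$$par(c)=par(y')=\{u\},\quad par(y)=\{u,c\},\quad par(x)=\{c,y'\},\quad par(o)=\{c,x,y,y'\}.$$

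Here class-$1$ is lossless. Now add a non-intervenable root $w$ with children $y'$, $x$ and $o$. Class-$1$ stops being lossless, although $x$ observes the new variable. The reason is that $y$ can no longer compute $y'$ and must forecast it from $u$. To anticipate that forecast, $x$ needs $u$ too.

## Lossless Designs: The Algorithm

For a driver $x$, define

$$A(x)=an(x)\cap C,\qquad I(x)=A(x)\cup\{y\in\mathcal X^*:A(y)\subsetneq A(x)\}.$$

So $I(x)$ contains the core ancestors of $x$ and the drivers that are strictly less informed than $x$. Those drivers need not be ancestors of $x$. We use three facts.

- **(F1)** If $v\in A(x)$, then $par(v)\subseteq I(x)$. Indeed, a core parent lies in $A(x)$, and a driver parent $y$ has $A(y)\subseteq A(x)\setminus\{v\}$.
- **(F2)** If $y\in I(x)$ is a driver, then $I(y)\subseteq I(x)$.
- **(F3)** Neither $x$ nor $o$ lies in $I(x)$.

**Def. (Need Graph):** The need graph has node set $W$. Its arrows $x\Rightarrow v$, where $x$ is a driver and $v\in I(x)$, form the smallest set closed under two rules.

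- **(R1)** If $v\in I(x)$ has a child in $C\setminus A(x)$, then $x\Rightarrow v$.
- **(R2)** If $v\in I(x)$, $y\Rightarrow v$, and $A(y)\not\subseteq A(x)$, then $x\Rightarrow v$.

The algorithm computes the sets $A(x)$ and their inclusions. For each $v$, it then applies (R1) and closes under (R2) by one graph search. This takes $O(n^3)$ time.

Drivers with the same set $A$ have the same outgoing arrows. The need graph is acyclic, because arrows between drivers strictly shrink $A$ and core nodes have no outgoing arrows.

**Def. (Blocking):** A set $S\subseteq an(x)$ *blocks* the driver $x$ if it meets every directed path of the need graph from $x$ to a core node.

Every such path ends in $A(x)$, so $an(x)$ always blocks $x$.

**Theorem 1.** *Let $G$ be fully observed, with a single non-intervenable target, and let parametrizations have arbitrary finite cardinalities. Let $(X,S)$ be a design.*

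*(a) If $X\supseteq\mathcal X^*$ and $S_x$ blocks $x$ for every driver $x$, then $(X,S)$ is lossless.*

*(b) Otherwise, for every $\varepsilon\in(0,1)$ there is a parametrization $M$ with*
$$\mathrm{opt}_M=1,\qquad \mathrm{val}_M(X,S)\le\varepsilon .$$
*In $M$, the target is binary and each variable has $O(n^4\log(n/\varepsilon))$ bits.*

In the second example, before $w$ is added, the arrows are $y'\Rightarrow u$ and the arrows from each of $x,y$ to each of $c,y'$. Every driver is blocked by its parents. After $w$ is added, (R2) gives $y\Rightarrow u$ and (R1) gives $x\Rightarrow y$. The path $x\Rightarrow y\Rightarrow u$ avoids the parents of $x$.

### Justification: The Sufficiency of Blocking Scopes

The first lemma is a version of the known sufficiency of $\mathcal X^*$.

**Lemma 1.** *The value $\mathrm{opt}_M$ is attained by intervening on $\mathcal X^*$ alone, with each driver $x$ a deterministic function of $A(x)$.*

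**Proof:** Take an optimal design and policy. By averaging, we can fix the noises of all nodes outside $C$ without lowering $\mathbb P(o=1)$. By induction in topological order, each $v\notin C$ is then a function of $an(v)\cap C$. Use these functions as the drivers' IPs. Core nodes keep their CPDs and have their parents in $W$, so the success probability is unchanged. ∎

A *plan* $\pi$ consists of a function $\pi_x:Val(I(x))\to Val(x)$ for each driver. It defines a network on $W$ in which core nodes keep their CPDs and driver $x$ has parent set $I(x)$.

This network is acyclic. Label a driver $x$ by $A(x)$, and a core node $v$ by $(an(v)\cap C)\cup\{v\}$. Labels increase under inclusion along every edge. They increase strictly, except possibly on edges from a core node to a driver, and no cycle consists only of such edges.

Let $F_0(\pi)$ be the probability of $o=1$ in this network. By Lemma 1, $\max_\pi F_0(\pi)\ge\mathrm{opt}_M$.

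**Lemma 2.** *Some plan maximizing $F_0$ has each $\pi_x$ depending only on $R(x)=\{v:x\Rightarrow v\}$.*

**Proof:** For $\delta\in(0,1)$, perturb the network so that each node, including each driver, independently takes a uniformly random value with probability $\delta$. Let $F_\delta(\pi)$ be the resulting success probability. Every factor of the joint distribution is now positive.

Fix orders on the nodes and on their values. View a plan as a table whose entries are ordered first by driver and then lexicographically by argument. Compare two plans at the first entry where they differ. Let $\pi$ be the first maximizer of $F_\delta$ in this order.

Fix $v\in W$, and let
$$L=\{x\in\mathcal X^*: v\in I(x)\setminus R(x)\}.$$
We show that no $\pi_x$ with $x\in L$ depends on $v$. Assume $L\neq\varnothing$ and put $J=\bigcap_{x\in L}I(x)$. Then $v\in J$. By (F1) and (F2), the factors of the nodes of $J$ involve only $J$. By (F3), $J$ is disjoint from $L\cup\{o\}$.

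*No factor of a node outside $J\cup L$ involves $v$.* By (R1), every core child of $v$ lies in $A(x)$ for all $x\in L$, and hence in $J$. Next, let $y\notin L$ be a driver with $v\in I(y)$, so that $y\Rightarrow v$. For each $x\in L$, rule (R2) forces $A(y)\subseteq A(x)$. Equality is impossible, since $x$ and $y$ have different arrows. Hence $y\in J$.

For $z\in Val(J)$, let $\pi^z=(\pi_x(z,\cdot))_{x\in L}$ be the part of the table that the drivers of $L$ use when $J=z$. Hold the functions of all other drivers fixed. Then
$$F_\delta(\pi)=\sum_{z\in Val(J)}Q(z)\,\Phi_z(\pi^z).$$
Here $Q(z)>0$ is the product of the factors of $J$, and it does not involve the functions of $L$. The function $\Phi_z$ sums the product of the remaining factors over the values of $W\setminus J$ with $o=1$. By the preceding paragraph, the function $\Phi_z$ does not depend on the coordinate $z_v$.

The parts $\pi^z$ occupy disjoint entries and can be changed separately. So $\pi^z$ is the first maximizer of $\Phi_z$: otherwise, replacing it would give either a better plan or an earlier optimal one. The relative order of the entries of $\pi^z$ is the same for every $z$. Therefore $\pi^z$ does not depend on $z_v$.

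This holds for every $v$ with the same plan $\pi$. Since the domain of $\pi_x$ is a full product, $\pi_x$ depends only on $R(x)$. Finally, there are finitely many plans, so one plan is selected along a sequence $\delta\to0$. By continuity it maximizes $F_0$. ∎

**Proof of Theorem 1(a):** Take the plan of Lemma 2. For a driver $x$, let $T$ consist of $x$ and all nodes reachable from it in the need graph by paths avoiding $S_x$. Since $S_x$ blocks $x$, every $y\in T$ is a driver. Moreover, $R(y)\subseteq T\cup S_x$.

The need graph is acyclic, so repeated substitution of the equations $y=\pi_y(R(y))$, for $y\in T$, yields an equation $x=\psi_x(S_x\cap W)$. Use $\psi_x$ as the IP of $x$. The IPs on $X\setminus\mathcal X^*$ are arbitrary.

Fix the core noises. The values produced by the plan satisfy the core equations and all the equations $x=\psi_x(S_x\cap W)$. This system has a unique solution, because scopes contain only ancestors. So the IPs produce the same values as the plan, and their success probability is $F_0(\pi)\ge\mathrm{opt}_M$. ∎

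## On the Necessity of Blocking Scopes

We turn an unblocked path into a chain of cross-examinations. To pass them, $x$ must reproduce a secret that is too large to fit in its scope.

**Lemma 3.** *Suppose $S\subseteq an(x)$ does not block the driver $x$. Then there are distinct nodes $t_0=x,t_1,\dots,t_k=u$, with $k\ge1$, and core nodes $w_0,\dots,w_k$, not necessarily distinct, such that:*

1. *$u\in C$, and for $i<k$ the node $t_i$ is a driver with $u\in A(t_i)$.*
2. *$w_i\notin A(t_{i-1})$ for $1\le i\le k$.*
3. *Each index $i$ is either* wide*, meaning that $t_i\notin S$ and $w_i$ is a child of $t_i$, or* narrow*, meaning that $t_i$ is a driver and $w_i\in A(t_i)$. The indices $0$ and $k$ are wide.*

**Proof:** Take a path $x=v_0\Rightarrow v_1\Rightarrow\cdots\Rightarrow v_r=u$ to a core node that avoids $S$. The sets $A$ shrink along it, so $u\in A(v_s)$ for $s<r$. Consequently, any driver $y$ with $v_s\in I(y)$ for some $s$ has $u\in A(y)$.

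Start a list of pairs $(t,w)$ with $x$ and any core child of $x$. For $s=1,\dots,r$, unfold a derivation of $v_{s-1}\Rightarrow v_s$. It gives drivers $v_{s-1}=y_0,y_1,\dots,y_m$, with $m\ge0$, such that:

- $v_s\in I(y_l)$ for all $l$;
- $A(y_l)\not\subseteq A(y_{l-1})$ for $l\ge1$;
- $v_s$ has a child $c\in C\setminus A(y_m)$.

Append $y_1,\dots,y_m$ as narrow entries, pairing $y_l$ with a node of $A(y_l)\setminus A(y_{l-1})$. Then append $(v_s,c)$ as a wide entry.

The list satisfies conditions 1–3. If $t_i=t_j$ with $i<j$, then $j<k$, and we delete entries $i+1,\dots,j$. This preserves the conditions, since $A(t_i)=A(t_j)$. Repeat until the $t_i$ are distinct. ∎

**Proof of Theorem 1(b):** Suppose first that some driver $x$ is missing from $X$. Make all variables binary, give $x$ the constant CPD $0$, and copy $x$ to $o$ along a path through the core. Then $\mathrm{opt}_M=1$ and $\mathrm{val}_M(X,S)=0$. This case is essentially Proposition 1 of Nobandegani and Psaromiligkos.

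Otherwise some $S_x$ does not block $x$. Apply Lemma 3, and note that $k+1\le n$. Put $d=2n^2+2$, and let $q$ be the least prime with $q\ge nd/\varepsilon$. Let $\mathcal P$ be the space of symmetric polynomials $f(Y,Z)=f(Z,Y)$ over $\mathbb F_q$ of degree less than $d$ in each variable. Then
$$|\mathcal P|=q^{d(d+1)/2}=q^{(n^2+1)(d+1)}.$$

**The parametrization.** Node $u$ draws a uniform *secret* $f\in\mathcal P$. For each $i$, node $w_i$ draws a uniform *challenge* $\alpha_i\in\mathbb F_q$. All these draws are independent, even when made at the same node. Each index also has an *answer* $g_i$, a univariate polynomial of degree less than $d$.

- If $i<k$ is wide, driver $t_i$ takes a value $f_i\in\mathcal P$. For $i=k$, put $f_k=f$. In both cases the child $w_i$ computes $g_i=f_i(\alpha_i,\cdot)$.
- If $i$ is narrow, the value of driver $t_i$ is $g_i$ itself, and a core child of $t_i$ copies it.

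Call the challenges and answers *records*. Each record is copied along a fixed path in $C$ from the core node that creates it to $o$. Each core variable other than $o$ is a tuple with one slot per record, and the slot holds $0$ if the variable is not on that record's path. Node $u$ has one further slot, holding $f$.

The target reads the records from its parents, apart from any that it creates itself. It outputs $1$ iff
$$g_{i-1}(\alpha_i)=g_i(\alpha_{i-1})\qquad\text{for all }i=1,\dots,k. \tag{1}$$
All remaining variables are binary. Every variable outside $C$ has a constant CPD. The bound on the number of bits follows from the choices of $d$ and $q$.

**Class-$\infty$ always succeeds.** Every driver $t_i$ can read $f$ at $u$, and a narrow one can also read $\alpha_i$ at $w_i$. Let wide drivers output $f$ and narrow drivers output $f(\alpha_i,\cdot)$. Then (1) holds by symmetry, so $\mathrm{opt}_M=1$.

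**The driver $x$ rarely outputs the secret.** Fix any policy of the design. The scope $S_x$ contains no wide $t_i$, and in particular it does not contain $u$. So each of its members has at most $q^{n(d+1)}$ values. Writing $\kappa$ for the IP of $x$, we get
$$\mathbb P(f_0=f)=\sum_{s\in Val(S_x)}\sum_{p\in\mathcal P}\mathbb P(f=p,\,S_x=s)\,\kappa(p\mid s)\le\frac{|Val(S_x)|}{|\mathcal P|}\le\frac{q^{n^2(d+1)}}{|\mathcal P|}\le\frac1q .$$

Put $h_i=f(\alpha_i,\cdot)$. The challenge $\alpha_0$ is drawn at a child of $x$, so it is independent of $(f,f_0)$. If $f_0\ne f$, then some coefficient of $f_0-f$, viewed as a polynomial in $Z$, is a nonzero polynomial in $Y$. It has at most $d-1$ roots. Hence
$$\mathbb P(g_0=h_0)\le\frac1q+\frac{d-1}{q}=\frac dq. \tag{2}$$

**A wrong answer is rarely accepted.** We always have $g_k=h_k$. Suppose that (1) holds and $g_0\neq h_0$. Then some $i\ge1$ has $g_{i-1}\ne h_{i-1}$ and $g_i=h_i$. For this $i$,
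$$g_{i-1}(\alpha_i)=g_i(\alpha_{i-1})=f(\alpha_i,\alpha_{i-1})=h_{i-1}(\alpha_i).$$
So $\alpha_i$ is a root of the nonzero polynomial $g_{i-1}-h_{i-1}$.

For each fixed $i$, the polynomial $g_{i-1}-h_{i-1}$ is determined by $f$, $\alpha_{i-1}$ and the value of $t_{i-1}$. That value is a function of the noises of $t_{i-1}$ and its ancestors. By condition 2, $w_i$ is not among these nodes. So the polynomial is independent of $\alpha_i$, and the probability that it is nonzero and vanishes at $\alpha_i$ is at most $(d-1)/q$.

Summing over $i$ and adding (2) gives
$$\mathbb P(o=1)\le\frac{(k+1)d}{q}\le\varepsilon .\qquad ∎$$

The only scope restriction used in this construction is the one on $x$. The bound therefore holds even if every other intervenable variable follows a class-$\infty$ policy.

## On the Hierarchy and Other Objectives

Define
$$j^*=\max_{x\in\mathcal X^*}\ \max_{p}\ \min_{v\in p\setminus\{x\}}\mathrm{dist}(v,x),$$
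where $p$ ranges over the paths of the need graph from $x$ to a core node, and distances are measured in $G$. Put $j^*=0$ if there is no such path.

**Corollary 1.** *Under the assumptions of Theorem 1:*

*(a) For $j\ge j^*$, the class-$j$ design on $\mathcal X^*$ is lossless.*

*(b) For $j<j^*$ and $\varepsilon>0$, there is a parametrization with optimum $1$ in which every class-$j$ design, on any subset of $V_i$, has value at most $\varepsilon$.*

*(c) The number $j^*$ is computable in polynomial time. So is a cheapest lossless design, given a nonnegative rational cost for each pair of an intervened variable and an ancestor that it reads.*

**Proof:** The class-$j$ scopes block all drivers exactly when $j\ge j^*$. This gives (a), and shows that $j^*$ can be found by testing each $j\le n$.

For (b), apply the construction of Theorem 1(b) to the class-$j$ design on $V_i$. Intervenable variables have constant CPDs there, so leaving one alone is itself a class-$j$ policy.

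For (c), intervene on $\mathcal X^*$ alone. The blocking condition constrains each scope separately. A cheapest scope for $x$ is a minimum-weight vertex cut between $x$ and a new sink joined from every core node, with infinite weight on non-ancestors of $x$. This is a maximum-flow problem. ∎

**The minimin objective.** The same criterion governs minimizing $\mathbb P(o=1)$. The proof of Theorem 1(a) applies unchanged to the event $o\ne1$. Exchanging the two values of $o$ in part (b) gives an optimum of $0$ against a value of at least $1-\varepsilon$.

**Several targets.** Given a target set $O$, add a non-intervenable sink $o$ with $par(o)=O$. Theorem 1 then characterizes the designs that are lossless for every event determined by $O$. To see this, we only need to make $o$ deterministic in part (b). Let it require (1) for all values of the challenges that it would draw itself. The perfect policy still succeeds, and no policy does better than before.

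If only events specifying one joint value of $O$ are allowed, the criterion is sufficient but not necessary. For example, with edges $u\to o_1$ and $u\to x\to o_2$ and only $x$ intervenable, a constant $x$ is optimal although $x\Rightarrow u$.

**Restricted cardinalities.** The cardinalities in Theorem 1(b) must grow as $\varepsilon\to0$ when $X\supseteq\mathcal X^*$. Indeed, blocked drivers can use the functions $\psi_x$ while the others guess uniformly. This achieves at least $\mathrm{opt}_M/\prod_x|Val(x)|$, where the product is over unblocked drivers. The next two results, proved in the Appendix, concern small cardinalities.

**Proposition 1.** *Let $X=\mathcal X^*$, and suppose some scope does not block its driver. Then $\mathrm{val}_M(X,S)<\mathrm{opt}_M=1$ for a parametrization in which every variable outside the core is binary.*

**Proposition 2.** *It is NP-hard to decide whether the class-$1$ design on all of $V_i$ attains $\mathrm{opt}_M$ for every parametrization in which all variables are binary.*

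## Related Work

The control problem, the set $\mathcal X^*$ and the policy hierarchy are due to Nobandegani and Psaromiligkos (2015). Simoes et al. (2025) characterize the nodes worth considering for a single conditional intervention whose context includes all ancestors.

Graphical tests for dispensable observations go back to work on influence diagrams (Shachter 1998; Nielsen and Jensen 1999; Nilsson and Lauritzen 2000). Completeness is known for one decision (Lee and Bareinboim 2020; Everitt et al. 2021). Van Merwijk, Carey, and Everitt (2022) prove it for a link from a chance node in a soluble diagram.

The closest work concerns insoluble diagrams. Lee and Bareinboim (2020) give a sufficient condition for dispensability. Carey, Lee, and Evans (2024) prove a partial converse, under a hypothesis on every observation in the graph, and leave completeness open. Theorem 1 gives a complete criterion for the diagrams with one utility node in which each decision observes all of its ancestors. These are insoluble as soon as two parents of the utility are decisions and neither is an ancestor of the other. The theorem covers the removal of any set of observation links, including links between decisions, and determines the worst-case loss. It does not settle arbitrary insoluble diagrams.

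Berker et al. (2026) study the worst-case multiplicative value of information on a fixed game tree as the payoffs vary, and prove that it is hard to compute. Here the graph is fixed, and the cardinalities vary as well.

Several ideas in our proofs come from elsewhere:

- Class-$\infty$ information is partially nested in the sense of Ho and Chu (1972).
- Conditioning on $J$ in Lemma 2 is a common-information argument (Nayyar, Mahajan, and Teneketzis 2013). Mahajan and Tatikonda (2015) use such arguments to discard information in teams.
- Recomputing actions from their inputs corresponds to the implied variables of Lee and Bareinboim (2020).
- Van Merwijk, Carey, and Everitt (2022) force a decision to report faithfully by testing an indexed part of a random string.
- Test (1) is the consistency check of verifiable secret sharing (Ben-Or, Goldwasser, and Wigderson 1988; Cramer, Damgård, and Maurer 2000).
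- Proposition 2 adapts the coloring reduction for network coding of Rasala Lehman and Lehman (2004).

## Conclusion

For a fully observed CBN with one non-intervenable target and arbitrary finite cardinalities, the lossless designs are exactly those that contain $\mathcal X^*$ and give each driver a separator in the need graph. Every other design can fail almost surely on a task that class-$\infty$ policies solve with certainty. The policy hierarchy therefore collapses at exactly $j^*$. We leave open the corresponding characterizations for hidden variables and for one prescribed joint value of several targets.

## Appendix

### Binary Drivers

**Proof of Proposition 1:** Use the chain of Lemma 3, and forward records as in Theorem 1(b). Now the secret $f$ and the challenges $\alpha_1,\dots,\alpha_k$ are independent fair bits, $\alpha_0=1$, and all drivers are binary. A wide index has answer $g_i=f_i\alpha_i$, where $f_k=f$ and $f_i$ is otherwise the value of $t_i$. A narrow index has the value of $t_i$ as its answer. The value of each driver off the chain is an additional record. Variables outside $W$ are binary with constant CPDs.

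The target outputs $1$ iff three conditions hold:

- Every driver off the chain equals $0$.
- $g_i=0$ whenever $\alpha_i=0$.
- $g_{i-1}=g_i$ whenever $\alpha_{i-1}=\alpha_i=1$.

Let wide drivers output $f$, narrow drivers output $f\alpha_i$, and the other drivers output $0$. This always succeeds, so $\mathrm{opt}_M=1$.

Suppose a policy of the design succeeds with probability $1$. We claim that $g_i=f\alpha_i$ almost surely for every $i$. This holds for $i=k$. Assume it for some $i\ge1$. As before, the event $B=\{\alpha_{i-1}=1,\ g_{i-1}\ne f\}$ is independent of $\alpha_i$. The third condition fails almost surely on $B\cap\{\alpha_i=1\}$, so $\mathbb P(B)=0$. Together with the second condition, this proves the claim for $i-1$. In particular, $x=g_0=f$ almost surely.

Now condition on $\alpha_1=\dots=\alpha_k=0$. Every record except $g_0$ is almost surely constant, and $g_0$ is stored only at descendants of $x$. The scope $S_x$ contains no wide $t_i$, so its value is almost surely constant. The secret is still a fair bit, independent of the noise of $x$. Thus $x=f$ has conditional probability $1/2$, a contradiction. ∎

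### Binary Networks with Extra Interventions

**Proof of Proposition 2:** We reduce from $3$-colorability. Let $H$ be a graph without isolated vertices. Create non-intervenable roots $u_1,u_2$. For each vertex $a$, create an intervenable node $r_a$ with parents $u_1,u_2$. For each edge $e=ab$, create intervenable nodes $x_{e,1},x_{e,2}$ with parents $r_a,r_b$. The parents of $o$ are $u_1$, $u_2$ and all the $x_{e,l}$. The drivers are the $x_{e,l}$, and each has $A(x_{e,l})=\{u_1,u_2\}$.

Suppose $H$ is $3$-colorable. Let $r_a$ output $u_1$, $u_2$ or $u_1\oplus u_2$ according to the color of $a$. Every driver can recover $(u_1,u_2)$ from its parents. By Lemma 1, class-$1$ attains the optimum in every binary parametrization.

Conversely, let $u_1,u_2$ be independent fair bits, and let $o=1$ iff $x_{e,l}=u_l$ for all $e$ and $l$. The optimum is $1$. If a class-$1$ policy attains it, then by averaging a deterministic one does. For every edge $ab$, the map $(u_1,u_2)\mapsto(r_a,r_b)$ is then a bijection. So each $r_a$ is a balanced function of two bits, and hence is one of $u_1$, $u_2$ and $u_1\oplus u_2$ up to complementation. Adjacent vertices use different ones, which gives a $3$-coloring of $H$. ∎
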